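# Sharp Thresholds for the Rademacher Complexity of Gradient Flow under Stability-based Localization

Claude

*Autonomous unpublished manuscript*

## Abstract

A stable algorithm explores only a small part of its hypothesis class, so one may hope to prove generalization by uniform convergence over that part. Chen et al. (2025) take this route for gradient flow through the loss path kernel, and suggest that a finer treatment of the explored class could tighten their bound. We determine the training time up to which any such treatment can work for bounded, 1-Lipschitz, 1-smooth losses.

If the set of typical training samples is fixed in advance, the best Rademacher complexity at time $T$ is, in the worst case, $\Theta(\min\{1,T^2/n\})$ for convex losses and $\Theta(\min\{1,e^{2T}/n\})$ for non-convex losses. This contradicts the central Rademacher lemma of Chen et al. If the set may depend on the observed sample, as in their proof, the threshold moves from $\sqrt n$ to $n$ for convex losses and from $\frac12\ln n$ to $\frac34\ln n$ for non-convex losses.

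The constant $\frac34$ comes from a general theorem. Every algorithm with argument stability $\gamma$ has, for every Lipschitz loss and in every dimension, a sample-dependent localization of complexity $\tilde O(\gamma n^{1/4})$. The exponent $\frac14$ is optimal.

## 1 Introduction

Uniform convergence over a whole model class says little about overparameterized learning. A natural response is to keep only the models that the algorithm outputs on typical training sets. Algorithmic stability [3, 10] suggests that this class is small. If replacing one example moves the output by at most $\gamma$, then typical outputs lie in a ball of radius about $\gamma\sqrt n$.

For linear predictors, this ball has Rademacher complexity $O(\gamma)$ [15]. For a general Lipschitz loss it gives only $O(\gamma\sqrt n)$. That bound is vacuous at $\gamma=n^{-1/2}$, the usual stability level in stochastic optimization.

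Chen et al. [5] propose to overcome this for gradient flow (GF). They write the trained loss as a kernel machine in the loss path kernel (LPK) [4] and use stability to restrict the kernels that can occur. They state a complexity bound that is always $O(\sqrt{T/n})$. Their proof enlarges the explored class, and they list refining this step as a way to improve the result.

In this work, we study the explored class itself, with the best possible choice of typical samples. Our contributions are as follows.

- We find the worst-case complexity, up to constants, when the typical samples are chosen in advance (Theorem 5.1). It is of constant order at $T=\sqrt n$ for convex losses and at $T=\frac12\ln n$ for non-convex losses. In particular, Lemma 5.1 of [5] is false.
- We prove that argument stability alone gives complexity $\tilde O(\gamma n^{1/4})$ when the choice may depend on the evaluation points, and we give a matching example (Theorems 4.2 and 4.3). The upper bound needs no linearity, convexity, or smoothness.
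- We locate the thresholds of GF under this more generous choice (Theorem 5.2). A non-convex example has constant complexity at $T=\frac34\ln n$ under every localization, although its expected generalization gap is $O(n^{-1/4})$.

## 2 Related Work

**Stability and hypothesis complexity.** The closest earlier work is by Liu et al. [15]. They localize an argument-stable algorithm to a ball and bound its complexity for linear predictors. Amir et al. [1] use a ball around a reference trajectory for gradient descent on generalized linear losses. Lemma 4.1 is this argument with a Taylor remainder. To our knowledge, no dimension-free bound below $\gamma\sqrt n$ was known for general Lipschitz losses. Other data-dependent complexities appear in [8, 19], and [13] is a recent survey.

**Failure of uniform convergence.** Shalev-Shwartz et al. [20] show that uniform convergence can fail on the unit ball for convex losses. The examples in Theorem 5.1 adapt their coordinate masks. Nagarajan and Kolter [16] introduced uniform convergence over the best high-probability set of outputs and showed that it can fail. We borrow their idea of pairing the observed sample with a second, equally typical sample. Dauber et al. [6] obtain related obstructions for implicit regularizers. Our question is quantitative: how much stability suffices, and at what training time does the method stop working?

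**Information-theoretic chaining.** Our upper bound uses chained mutual information [2], the erasure inequality used in [18], decoupling [7], and Pisier's argument for the Rademacher projection [17]. The relation between Gaussian suprema and information or estimation integrals is developed in [14, 22]. The lower bound builds on the classical example of a Euclidean-Lipschitz function on the cube with fluctuations of order $n^{1/4}$ [12, Chapter 1].

## 3 Notation and Preliminaries

Let $\ell(w,z)$ be a loss with $w\in\mathbb R^p$, and let $S=(z_1,\dots,z_n)\sim\mu^n$ with $n\ge2$. The empirical and population risks are $L_S$ and $L_\mu$. All data distributions are finitely supported. The symbols $c,C$ denote positive absolute constants, so no bound depends on $p$ or on the support size. "Large $n$" means larger than an absolute constant.

With $\sigma$ uniform on $\{\pm1\}^n$, the empirical Rademacher complexity is
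$$\hat{\mathcal R}_S(\mathcal G)=\mathbb E_\sigma\sup_{g\in\mathcal G}\frac1n\sum_{i=1}^n\sigma_i g(z_i).$$

### 3.1 Gradient Flow and Its Stability

A deterministic algorithm $\mathcal A$ is **$\gamma$-stable** if $\|\mathcal A(S)-\mathcal A(S')\|\le\gamma$ whenever $S,S'$ differ in one entry. For a 1-Lipschitz loss, its expected generalization gap is then at most $\gamma$ [3].

GF solves $\dot w_t=-\nabla L_S(w_t)$ from $w_0=0$ and outputs $w_T$.

**Assumption 3.1.** On a convex set containing all GF trajectories, every $\ell(\cdot,z)$ takes values in $[0,1]$, is 1-Lipschitz, and has a 1-Lipschitz gradient.

This is the assumption of [5] with unit constants. We restrict it to a set because a convex function bounded on $\mathbb R^p$ is constant. Our non-convex examples satisfy it on all of $\mathbb R^p$. By [5, Lemma 4.3], GF is $\gamma_T$-stable with
$$\gamma_T=\frac2n\cdot\begin{cases}\min\{T,1/\alpha\},&\alpha\text{-strongly convex losses},\\ T,&\text{convex losses},\\ e^T-1,&\text{non-convex losses}.\end{cases}$$

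### 3.2 Localized Function Classes

**Definition 3.2.** Let $0<\delta\le\frac12$. A **localization** is a set $\mathbb S$ of samples with $\mu^n(\mathbb S)\ge1-\delta$. Its function class is $\mathcal G(\mathbb S)=\{\ell(\mathcal A(S'),\cdot):S'\in\mathbb S\}$. The best fixed and sample-dependent complexities are
$$\mathcal R^{\rm fix}_\delta=\min_{\mathbb S}\mathbb E_S\hat{\mathcal R}_S(\mathcal G(\mathbb S)),\qquad
\mathcal R^{\rm dep}_\delta=\mathbb E_S\min_{\mathbb S}\hat{\mathcal R}_S(\mathcal G(\mathbb S)).$$

The standard Rademacher generalization theorem requires a fixed class. The proof in [5] selects its set by a condition involving $S$, so we treat both versions. Clearly $\mathcal R^{\rm dep}_\delta\le\mathcal R^{\rm fix}_\delta$. Lower bounds are stated for $\delta=\frac12$ and therefore hold for all smaller $\delta$.

## 4 Uniform Stability and Localized Complexity

We first consider arbitrary stable algorithms. Localizing to a ball gives the following baseline.

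**Lemma 4.1.** *If $\mathcal A$ is $\gamma$-stable and the loss is 1-Lipschitz and 1-smooth on a convex set containing its outputs, then*
$$\mathcal R^{\rm fix}_\delta\le C(\gamma+n\gamma^2)\ln(1/\delta).$$

The next theorem remains informative well beyond $\gamma=n^{-1/2}$.

**Theorem 4.2.** *Let $X=(X_1,\dots,X_n)$ have independent entries, let $\mathcal A$ be $\gamma$-stable, and let $f_1,\dots,f_n:\mathbb R^p\to\mathbb R$ be 1-Lipschitz. There is a set $\mathbb S$ with $\mathbb P(X\in\mathbb S)\ge1-\delta$ such that*
$$\mathbb E_\sigma\sup_{x\in\mathbb S}\frac1n\sum_{i=1}^n\sigma_if_i(\mathcal A(x))\le\frac C\delta\,\gamma n^{1/4}\ln^5n.$$
*In particular, $\mathcal R^{\rm dep}_\delta$ obeys this bound for every 1-Lipschitz loss.*

It suffices that the functions be Lipschitz on the outputs, since real Lipschitz functions extend with the same constant.

The proof rests on one geometric fact. After smoothing the $f_i$, the discrete Jacobian of the loss vector is, up to a small remainder, a product of two matrices of bounded Frobenius norm. Its nuclear norm is therefore bounded. For a sum of independent vectors, this limits the information that survives Gaussian noise. Decoupling reduces the general case to such sums, on blocks of about $\sqrt n$ examples.

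**Theorem 4.3.** *For large $n$ and every $\gamma>0$, there are a distribution, a $\gamma$-stable algorithm, and a 1-Lipschitz loss in $[0,1]$ with*
$$\mathcal R^{\rm dep}_{1/2}\ge c\min\{1,\gamma n^{1/4}\}.$$
*If only the loss values are required to change by at most $\gamma$ when one example is replaced, the complexity can be as large as $c\min\{1,\gamma\sqrt n\}$.*

Thus stability of the parameters and stability of the loss give the same bound on the expected gap, but their worst-case localized complexities differ polynomially.

## 5 Main Results

### 5.1 Gradient Flow under Fixed Localization

**Theorem 5.1.** *Let $T\ge1$. Consider any one of the three loss classes in Section 3.1, with $\alpha\le\frac18$ in the strongly convex case. Under Assumption 3.1, GF satisfies*
$$\mathcal R^{\rm fix}_\delta\le C\min\{1,n\gamma_T^2\}\ln(1/\delta).$$
*For every $n$ and $T$, some problem in that class has*
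$$\mathcal R^{\rm fix}_{1/2}\ge c\min\{1,n\gamma_T^2\}.$$

Hence, in the worst case, no fixed localization improves on a ball.

The obstruction applies to two-sided uniform convergence as well. The standard desymmetrization inequality for a class with values in $[0,1]$ is
$$\mathbb E\hat{\mathcal R}_S(\mathcal G)\le2\,\mathbb E\sup_{g\in\mathcal G}|L_\mu(g)-L_S(g)|+n^{-1/2}.$$
When $\gamma_T\asymp n^{-1/2}$, the uniform deviation is therefore of constant order over every fixed localization.

### 5.2 Gradient Flow under Sample-dependent Localization

**Theorem 5.2.** *Under Assumption 3.1, GF satisfies*
$$\mathcal R^{\rm dep}_\delta\le\frac C\delta\cdot\begin{cases}\min\{Tn^{-3/4}\ln^5n,\ \sqrt{T/n}\},&\text{convex},\\ e^Tn^{-3/4}\ln^5n,&\text{non-convex}.\end{cases}$$
*For large $n$ and every $T\ge C$, there are problems satisfying Assumption 3.1 with*
$$\mathcal R^{\rm dep}_{1/2}\ge c\cdot\begin{cases}\min\{1,T/n\},&\text{convex},\\ \min\{1,e^{2T}n^{-3/2}\},&\text{non-convex}.\end{cases}$$

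For non-convex losses and fixed $\delta$, the complexity tends to zero whenever $T\le\frac34\ln n-6\ln\ln n$. It can be of constant order whenever $T\ge\frac34\ln n$. Table 1 collects the thresholds.

**Table 1.** Training time at which the worst-case complexity stops vanishing. The last column shows where the direct stability bound stops vanishing.

| Loss | Fixed localization | Sample-dependent localization | $\gamma_T\asymp1$ |
|---|---|---|---|
| Convex | $\Theta(\sqrt n)$ | $\Theta(n)$ | $\Theta(n)$ |
| Non-convex | $\frac12\ln n+O(1)$ | $\frac34\ln n+O(\ln\ln n)$ | $\ln n+O(1)$ |

## 6 Case Study

### 6.1 The Loss Path Kernel Bound

Under Assumption 3.1, the constraints in Lemma 5.1 of [5] hold automatically with $B=1$ and $\Delta=T$. That lemma would then give $\hat{\mathcal R}_S(\mathcal G(\mathbb S))\le C\sqrt{T/n}$ for every $\mathbb S$. Theorem 5.1 contradicts this for convex losses whenever $n^{1/3}\ll T\ll n$. The proof in [5] applies Hoeffding's inequality to one kernel and then uses the estimate inside a supremum over kernels.

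Theorem 5.2 shows what a careful sample-dependent choice can recover.

- For convex losses, the complexity is at most $\min\{\tilde O(T/n^{3/4}),O(\sqrt{T/n})\}$. This is the residual rate in [5, Theorem 5.2], and their leading term $\Gamma$ is not needed.
- For non-convex losses, their factor $e^{T/2}$ must become $e^T$, and no bound of order $\sqrt{T/n}$ is possible.

### 6.2 Localization on a Ghost Sample

Theorem 4.2 also supports a valid symmetrization argument. Condition on $n$ pairs $(z_i^+,z_i^-)$, and let a uniform sign vector choose one training example from each pair. Apply the theorem with $f_i=\frac12[\ell(\cdot,z_i^-)-\ell(\cdot,z_i^+)]$.

The resulting class depends only on the pairs and contains the actual output with probability at least $1-\delta$. Over this class, the expected supremum of ghost loss minus training loss is $\tilde O(\gamma n^{1/4}/\delta)$. Uniform convergence therefore works in this form when $n^{-1/2}\le\gamma\ll n^{-1/4}\ln^{-5}n$, a range in which every fixed localization can fail.

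## 7 Conclusion and Future Work

We determined how long stability can keep the function class explored by GF small. The answer depends on whether the localization may see the evaluation points. For non-convex losses, both versions fail before the direct stability bound does.

Two questions remain. Theorem 5.2 fixes the thresholds but leaves a gap between the rates below them. For smooth losses, we expect that Theorem 4.2 can be improved to $\tilde O(\gamma+\gamma^2\sqrt n)$. It would also be useful to find the smallest dimension in which the lower bounds hold.

# Appendices

## Limitations

The examples are worst-case constructions that depend on $n$ and $T$, and most have very large dimension. They refute the Rademacher lemma of [5], on which its generalization theorem rests. They do not themselves contradict that theorem's final inequality for the gap.

## A Upper Bounds for Stable Algorithms

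We write $\|\cdot\|_*$ for the nuclear norm and $\operatorname{Var}F=\mathbb E\|F-\mathbb EF\|^2$. We use the following known results.

- **Efron–Stein.** If a Euclidean-valued function of $m$ independent variables changes by at most $\gamma$ when one variable changes, its variance is at most $m\gamma^2/2$.
- **Regularization [11].** For each $\epsilon>0$, a 1-Lipschitz function on $\mathbb R^p$ is uniformly within $\epsilon$ of a 1-Lipschitz function whose gradient is $(1/\epsilon)$-Lipschitz.
- **Cotype [21].** For matrices $A_a$ and independent uniform signs $\varepsilon_a$, we have $\sum_a\|A_a\|_*^2\le C\,\mathbb E\|\sum_a\varepsilon_aA_a\|_*^2$.
- **Markov's polynomial inequality.** A polynomial $P$ of degree at most $l$ satisfies $\|P'(0)\|\le4l^2\max_{[0,1/2]}\|P\|$. The normed-space version follows from the scalar one by applying a norming functional.

### A.1 Proof of Lemma 4.1

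Let $\bar w=\mathbb E\mathcal A(S')$. By Efron–Stein and McDiarmid's inequality, with probability at least $1-\delta$,
$$\|\mathcal A(S')-\bar w\|\le r:=\gamma\sqrt{n/2}\,\bigl(1+\sqrt{\ln(1/\delta)}\bigr).$$
Take this event as $\mathbb S$ and expand each loss at $\bar w$. The constant terms have Rademacher average zero. The linear terms contribute at most $r/\sqrt n$, and the remainders at most $r^2/2$. ∎

### A.2 Information in a Gaussian Channel

Let $F=F(X)\in\mathbb R^n$, and let $Z$ be an independent standard Gaussian vector. Define
$$\mathsf I(F)=I(X;F+Z),\qquad e_F(\tau)=\mathbb E\|F-\mathbb E[F\mid\tau F+Z]\|^2.$$
The function $e_F$ is non-increasing, and $\frac d{d\tau}\mathsf I(\tau F)=\tau e_F(\tau)$ by [9]. Therefore
$$\tau^2e_F(\tau)\le2\mathsf I(\tau F)\le\tau^2\operatorname{Var}F.\tag{1}$$
Gaussians maximize entropy at a given covariance, so
$$\mathsf I(F)\le\tfrac12\ln\det(\mathrm{Id}+\operatorname{Cov}F).\tag{2}$$
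If $X$ has independent entries, partitioned into blocks $B_j$, then
$$\mathsf I(F)\le\sum_j\mathbb E\,\mathsf I(F\mid X_{-B_j}).\tag{3}$$
Here $F\mid X_{-B}$ is the function of $X_B$ obtained by freezing the other entries. To prove (3), apply the chain rule. By independence, conditioning each term also on the later blocks can only increase it.

Fix $\tau_0>0$, put $\tau_k=2^{-k}\tau_0$, and define
$$\mathcal C(F)=\sum_{k\ge0}\frac{\mathsf I(\tau_kF)}{\tau_k}.$$
This functional also satisfies (3).

**Lemma A.1 (Chaining).** *Let $\xi$ be a standard Gaussian or Rademacher vector, coupled arbitrarily with $X$. Then*
$$\mathbb E\langle\xi,F(X)\rangle\le8\,\mathcal C(F)+I(\xi;X)/\tau_0.$$

*Proof.* For fixed $v$, we have $\mathbb E e^{\tau\langle\xi,v\rangle-\tau^2\|v\|^2/2}\le1$. The Donsker–Varadhan inequality then gives, for every bounded random vector $V$,
$$\mathbb E\langle\xi,V\rangle\le\tfrac\tau2\mathbb E\|V\|^2+I(\xi;V)/\tau.\tag{4}$$

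Let $Y_k=\tau_kF+Z_k$ with fresh independent Gaussian vectors $Z_k$. Put $F_k=\mathbb E[F\mid Y_k]$ and $i_k=\mathsf I(\tau_kF)$. By (1), $\mathbb E\|F-F_k\|^2\le2i_k/\tau_k^2$. Also $F_k\to\mathbb EF$ in $L^2$.

Applying (4) to $F-F_0$ with $\tau=\tau_0$ gives the bound $(i_0+I(\xi;X))/\tau_0$. For the increments, conditional independence given $X$ yields
$$I(\xi;F_k-F_{k+1})\le I(X;Y_k,Y_{k+1})\le i_k+i_{k+1}.$$
Thus (4) with $\tau=\tau_k$ gives
$$\mathbb E\langle\xi,F_k-F_{k+1}\rangle\le3i_k/\tau_k+\tfrac92\,i_{k+1}/\tau_{k+1}.$$
Summing over $k$ proves the lemma. ∎

The next lemma lets us pass information bounds through convex combinations.

**Lemma A.2 (Mixtures).** *Suppose $F$ is a constant plus a finite sum $\sum_\omega\pi_\omega F_\omega$, where $\pi_\omega\ge0$ and $\sum_\omega\pi_\omega\le1$. Then for $\tau\le\tau_0$,*
$$\mathsf I(\tau F)\le14\,\tau\sum_\omega\pi_\omega\mathcal C(F_\omega).$$

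*Proof.* Let $Y=\tau F(X)+Z$, and draw a fresh $X'$ from the conditional law of $X$ given $Y$. Then $X'$ has the law of $X$, and
$$I(Z;X')\le I(Y;X')=\mathsf I(\tau F).$$
The Jacobian of $y\mapsto\mathbb E[F\mid Y=y]$ is $\tau\operatorname{Cov}(F\mid Y=y)$. Gaussian integration by parts therefore gives $\mathbb E\langle Z,F(X')\rangle=\tau e_F(\tau)$. Applying Lemma A.1 to each $F_\omega(X')$, we obtain
$$\frac d{d\tau}\mathsf I(\tau F)\le8\sum_\omega\pi_\omega\mathcal C(F_\omega)+\frac{\mathsf I(\tau F)}{\tau_0}.$$
Grönwall's inequality finishes the proof, since $8(e-1)<14$. ∎

### A.3 Discrete Jacobians

From now on $X$ has independent entries. For each $i$, choose an orthonormal basis $(\varphi_{ia})_a$ of the mean-zero functions of $X_i$. Write $x^{i\to y}$ for $x$ with entry $i$ replaced by $y$. For $V\subseteq[n]$, let $\mathsf D_VF(x)$ be the matrix with columns
$$\partial_{ia}F(x)=\mathbb E\bigl[F(x^{i\to X_i})\varphi_{ia}(X_i)\bigr],\qquad i\in V.$$
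Call $F$ **additive in $V$** if, for fixed $x_{-V}$, it is a sum of functions of single entries.

**Lemma A.3.** *Suppose $F$ depends only on disjoint blocks $V_1,\dots,V_d$ and is additive in each. For any splittings $\mathsf D_{V_j}F=J_j'+J_j''$,*
$$\mathcal C(F)\le C\sum_{j=1}^d\mathbb E\bigl[\|J_j'\|_*+\tau_0\|J_j''\|_F^2\bigr].$$

*Proof.* By (3), it suffices to treat one block with the other entries frozen. The covariance is then $JJ^\top$, where $J=J'+J''$ is the Jacobian in that block. Let $\lambda$ range over its singular values. By (2) and $\ln(1+u^2)\le\min\{u^2,2\sqrt u\}$,
$$\mathcal C(F)\le\sum_\lambda\sum_k\frac{\ln(1+\tau_k^2\lambda^2)}{2\tau_k}\le C\Psi,\qquad\Psi:=\sum_\lambda\min\{\lambda,\tau_0\lambda^2\}.$$
Let $G$ have the singular vectors of $J$ and singular values $\min\{1,\tau_0\lambda\}$. Then $\|G\|_{\rm op}\le1$ and $\|G\|_F^2\le\tau_0\Psi$, so
$$\Psi=\langle G,J\rangle\le\|J'\|_*+\sqrt{\tau_0\Psi}\,\|J''\|_F.$$
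Hence $\Psi\le2\|J'\|_*+\tau_0\|J''\|_F^2$. ∎

Let $\mathsf P_V$ integrate out the entries in $V$. The Hoeffding decomposition in these entries is the orthogonal expansion
$$F=\sum_{U\subseteq V}F_U,\qquad F_U=\mathsf P_{V\setminus U}\prod_{i\in U}(1-\mathsf P_{\{i\}})F.$$
For $R\subseteq V$, the operator
$$\mathsf Q_{V,R}=\sum_{i\in R}(\mathsf P_{V\setminus\{i\}}-\mathsf P_V)$$
keeps the terms $F_{\{i\}}$ with $i\in R$. For a matrix-valued function $J$, put $|J|_*^2=\mathbb E\|J(X)\|_*^2$, and define $|J|_F$ likewise.

**Lemma A.4.** *Let $J$ have $n$ rows. If $R$ contains each element of $V$ independently with probability $q$, then*
$$\mathbb E_R|\mathsf Q_{V,R}J|_F^2\le q|J|_F^2,\qquad\mathbb E_R|\mathsf Q_{V,R}J|_*^2\le Cq\ln^4n\,|J|_*^2.$$

*Proof.* We may freeze $X_{-V}$. The first inequality follows from orthogonality.

Let $J_d=\sum_{|U|=d}J_U$. For $\rho\in[0,1]$, the function $\sum_d\rho^dJ_d$ is an average of conditional expectations of $J$, so its norm is at most $|J|_*$. For $\rho\le\frac12$ and $l=\lceil\log_2n\rceil$,
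$$\Bigl|\sum_{d>l}\rho^dJ_d\Bigr|_*\le\sqrt n\,2^{-l}|J|_F\le|J|_*.$$
Markov's polynomial inequality, applied to $\sum_{d\le l}\rho^dJ_d$, gives $|J_1|_*\le8l^2|J|_*$.

Now draw $k=\lfloor1/q\rfloor$ disjoint sets $R_1,\dots,R_k$, each distributed as $R$, and put $A_a=\mathsf Q_{V,R_a}J$. Any sum of some of the $A_a$ is a conditional expectation of $J_1$. Hence $|\sum_a\varepsilon_aA_a|_*\le2|J_1|_*$ for all signs. The cotype inequality gives $\sum_a|A_a|_*^2\le C|J_1|_*^2$. Average over the sets and use $k\ge1/(2q)$. ∎

### A.4 Proof of Theorem 4.2

We may assume $\gamma>0$. Put $\epsilon=\gamma n^{1/4}$ and $\tau_0=\sqrt n/\epsilon$. We first show that every coupling of $\sigma$ and $X$ satisfies
$$\mathbb E\,\frac1n\sum_i\sigma_if_i(\mathcal A(X))\le C\epsilon\ln^5n.\tag{5}$$

**Step 1: Splitting the Jacobian.** At a cost of $\epsilon$ in (5), we may assume that each $\nabla f_i$ is $(1/\epsilon)$-Lipschitz. Put $f=(f_1,\dots,f_n)/\sqrt n$ and $F=f\circ\mathcal A$. Then $\|\nabla f\|_F\le1$, and Taylor's theorem gives
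$$F(x^{i\to y})-F(x)=\nabla f(\mathcal A(x))\bigl(\mathcal A(x^{i\to y})-\mathcal A(x)\bigr)+r,\qquad\|r\|\le\gamma^2/\epsilon.$$
For $W\subseteq[n]$, write $\mathsf D_WF=J'+J''$ with $J'=\nabla f(\mathcal A)\,\mathsf D_W\mathcal A$. Bessel's inequality gives $\|\mathsf D_W\mathcal A\|_F^2\le|W|\gamma^2$ and $\|J''\|_F^2\le|W|\gamma^4/\epsilon^2$. Since $\|AB\|_*\le\|A\|_F\|B\|_F$, at every $x$ we have
$$\|J'\|_*\le\epsilon\Bigl(\frac{|W|}{\sqrt n}\Bigr)^{1/2},\qquad\tau_0\|J''\|_F^2\le\epsilon\,\frac{|W|}{\sqrt n}.\tag{6}$$

**Step 2: Averaging over a few examples.** Let $N$ contain each index independently with probability $t=n^{-1/2}$, and put $\tilde F=\mathbb E_N\mathsf P_NF$. Changing one entry changes $F$ by at most $\gamma$. By Efron–Stein and Jensen's inequality,
$$\mathbb E\|F-\tilde F\|\le\gamma\sqrt{tn}=\epsilon,\qquad\operatorname{Var}\tilde F\le n\gamma^2.\tag{7}$$

Let $k=\lceil K\sqrt n\ln^4n\rceil$, where $K$ is a large absolute constant. Assign the indices independently and uniformly to $k$ blocks, and let $B$ be the first block. By (3),
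$$\mathsf I(\tau\tilde F)\le k\,\mathbb E_{B,X}\,\mathsf I(\tau\tilde F\mid X_{-B}).\tag{8}$$

Take $B$ and $N$ independent, and set $W=B\cup N$ and $R=B\setminus N$. Then $\mathbb E|W|\le2\sqrt n$. Given $W$, the set $R$ contains each element of $W$ independently with a common probability
$$q\le\frac1{kt}\le\frac1{K\ln^4n}.$$
Choose $K$ so that both factors in Lemma A.4 are at most $1/100$.

**Step 3: Decoupling.** In the Hoeffding decomposition over $W$, we have $\mathsf P_NF=\sum_{U\subseteq R}F_U$. For $d\ge1$, color $W$ independently and uniformly with $d$ colors. Let $V_1,\dots,V_d$ be the color classes, and put
$$R_j=R\cap V_j,\qquad H_d=\prod_{j=1}^d\mathsf Q_{V_j,R_j}F.$$
The function $H_d$ is the sum of those $F_U$ with $U\subseteq R$ that have exactly one index of each color. A set of size $d$ has this property with probability $d!/d^d$. With $\kappa_d=(2d)^d/d!\le6^d$, it follows that
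$$\tilde F=\mathbb E_N\mathsf P_WF+\sum_{d=1}^n2^{-d}\,\mathbb E_{N,\text{colors}}[\kappa_dH_d].$$
The first term does not depend on $X_B$. Lemma A.2 therefore gives, for $\tau\le\tau_0$,
$$\mathsf I(\tau\tilde F\mid X_{-B})\le14\tau\sum_d2^{-d}\,\mathbb E_{N,\text{colors}}\,\mathcal C(\kappa_dH_d\mid X_{-B}).\tag{9}$$

With $X_{-B}$ frozen, $H_d$ depends only on the blocks $R_1,\dots,R_d$ and is additive in each. For $i\in R_j$, we have $\partial_{ia}\mathsf Q_{V_j,R_j}=\mathsf P_{V_j}\partial_{ia}$, and $\partial_{ia}$ commutes with the other factors. So $\mathsf D_{R_j}H_d$ consists of some of the columns of
$$\mathsf P_{V_j}\prod_{l\ne j}\mathsf Q_{V_l,R_l}\,(J'+J'').$$

Neither deleting columns nor applying $\mathsf P_{V_j}$ increases $|\cdot|_*$ or $|\cdot|_F$. Given $W$ and the colors, the sets $R_l$ are independent. We may therefore apply Lemma A.4 successively $d-1$ times to each of $J'$ and $J''$. Combining this with Lemma A.3 and (6), and averaging over all the randomness, gives
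$$\mathbb E\,\mathcal C(\kappa_dH_d\mid X_{-B})\le Cd\bigl(6^d10^{1-d}+36^d100^{1-d}\bigr)\epsilon\le C\epsilon.$$
By (8) and (9), $\mathsf I(\tau\tilde F)\le Ck\epsilon\tau$ for all $\tau\le\tau_0$.

**Step 4: Chaining.** Together with (1) and (7), the last bound gives
$$\mathcal C(\tilde F)\le\sum_{j\ge0}\min\{Ck\epsilon,\ 2^{-j}n\epsilon\}\le Ck\epsilon\ln n.$$
Since $I(\sigma;X)\le n$, Lemma A.1 and (7) yield
$$\mathbb E\langle\sigma,F\rangle\le Ck\epsilon\ln n+2\sqrt n\,\epsilon.$$
Dividing by $\sqrt n$ proves (5).

**Step 5: Choosing the localization.** Let $m$ be the maximum of the left side of (5) over couplings, for the original $f_i$. By linear programming duality, there are functions $\phi,\psi$ with $\mathbb E\phi(\sigma)=0$ and $\mathbb E\psi(X)=m$ such that
$$\frac1n\sum_i\sigma_if_i(\mathcal A(x))\le\phi(\sigma)+\psi(x)\quad\text{for all }\sigma,x.$$
Averaging over $\sigma$ shows that $\psi\ge0$. Hence $\mathbb S=\{\psi\le m/\delta\}$ has probability at least $1-\delta$, and the expected supremum over $\mathbb S$ is at most $m/\delta$. ∎

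## B Lower Bounds for Stable Algorithms

**Lemma B.1.** *If $\Theta\subseteq\{\pm1\}^m$ has density at least $\frac14$, then $\mathbb E\max_{\theta\in\Theta}\langle\sigma,\theta\rangle\ge m-2\sqrt m$.*

*Proof.* The Hamming distance $d$ from $\sigma$ to $\Theta$ changes by at most 1 when one sign is flipped, so $\operatorname{Var}d\le m/4$. Since $\mathbb P(d=0)\ge\frac14$, we get $\mathbb Ed\le\sqrt m$. The maximum equals $m-2d$. ∎

We use the following distribution here and in Appendix D.2. Let $M=n^3$, and let $z=(j,h,s)$ be uniform on $[M]\times\{\pm1\}^M\times\{\pm1\}$. Let $\mathcal U_j^\pm$ be the family of $n$-element sets $U\subseteq\{\pm1\}^M$ with
$$\pm\sum_{h\in U}h(j)\ge\sqrt n/10.$$
Exchanging one element changes this sum by at most 2, so
$$|U\setminus U'|\ge\sqrt n/10\qquad(U\in\mathcal U_j^+,\ U'\in\mathcal U_j^-).\tag{10}$$

**Lemma B.2.** *Let $n$ be large, $b>0$, and $c_0\in\mathbb R$. Suppose that with probability at least $0.9$ over $S'$, its vectors $h_i'$ form an $n$-element set $U$, and every $z=(j,h,s)$ with $h\notin U$ satisfies*
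$$\bigl|\ell(\mathcal A(S'),z)-c_0-bg\bigr|\le b/10$$
*for some $g=g(S',z)\in[-1,1]$ that equals $\pm s$ when $U\in\mathcal U_j^\pm$. Then $\mathcal R^{\rm dep}_{1/2}\ge b/4$.*

*Proof.* With probability $1-o(1)$, the indices $j_1,\dots,j_n$ of $S$ are distinct. Fix such an $S$ and any localization $\mathbb S$.

For $S'\sim\mu^n$, let $\theta_a$ be the sign of $\sum_ih_i'(j_a)$, with ties broken by $h_1'(j_a)$. These sums are independent, and $\theta$ is uniform on $\{\pm1\}^n$. By the central limit theorem, each sum has absolute value below $\sqrt n/10$ with probability at most $0.09$. Thus, with probability $1-o(1)$, at most $n/10$ of the sums are this small and $S'$ shares no vector $h$ with $S$.

The samples in $\mathbb S$ that have these properties and satisfy the hypothesis have total probability at least $\frac14$. Their sign vectors therefore form a set of density at least $\frac14$. Each such sample satisfies
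$$\sum_a\sigma_a\bigl(\ell(\mathcal A(S'),z_a)-c_0\bigr)\ge b\Bigl(\sum_a\sigma_as_a\theta_a-0.3n\Bigr).$$
Lemma B.1 gives $\hat{\mathcal R}_S\ge b(0.7-2/\sqrt n)$. For all other $S$, the complexity is non-negative. ∎

**Proof of Theorem 4.3.** Use one coordinate for each $h$, and let
$$\mathcal A(S')=\frac\gamma{\sqrt2}\sum_ie_{h_i'}.$$
This algorithm is $\gamma$-stable. Let $O_j^\pm$ be its outputs on $\mathcal U_j^\pm$. By (10), these two sets are at distance at least $r:=\min\{1,\gamma n^{1/4}/4\}$. The loss
$$\ell(w,(j,h,s))=\min\{r,\operatorname{dist}(w,O_j^{-s})\}$$
is 1-Lipschitz and satisfies Lemma B.2 with $c_0=b=r/2$.

For the second claim, put $r=\min\{1,\gamma\sqrt n/10\}$. Output the vector whose entry $w_j$ is $\gamma\sum_ih_i'(j)$ clipped to $[-r,r]$, and use the loss $(1+sw_j)/2$. Replacing one example changes each loss value by at most $\gamma$. Lemma B.2 applies with $c_0=\frac12$ and $b=r/2$. ∎

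## C Proof for Fixed Localization

We prove Theorem 5.1. For $T\ge1$ we have $\gamma_T\le n\gamma_T^2$, so the upper bound follows from Lemma 4.1 and boundedness.

**Data.** Let $z=(j,h)$, where $j$ is uniform on $[M]$. Independently, $h\in\{0,1\}^M$ has independent Bernoulli entries with mean $\pi=1/(10n^2)$. In this appendix, $o(1)$ refers to $M\to\infty$ with $n$ fixed. The parameter $w$ has one coordinate $w_h$ for each $h$.

Call $S'$ **good** if its vectors $h_i'$ are distinct and $h_i'(j_k')=0$ for all $i,k$. This has probability at least $0.9-o(1)$. For a good sample, put $u=n^{-1/2}\sum_ie_{h_i'}$. We call $(h_i'(j))_{i\le n}$ the $j$-th column of $S'$.

**Convex and strongly convex cases.** Let $P_j$ project onto the coordinates $h$ with $h(j)=1$. For $0\le\alpha\le\frac18$ and $0<\lambda\le1$, set
$$\ell(w,z)=\frac1{32}\Bigl[2-\lambda w_h+\|P_jw\|^2+(\|w\|-1)_+^2\Bigr]+\frac\alpha2\|w\|^2.$$
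On the sphere $\|w\|=2$ we have $\langle\nabla\ell,w\rangle>0$. All trajectories therefore stay in the ball of radius 2, where Assumption 3.1 holds.

On a good sample, $w_t=r_tu$ with $\dot r=\lambda/(32\sqrt n)-\alpha r$, as long as $r\le1$. Choose $\lambda$ so that
$$r_T=\min\Bigl\{\frac12,\ \frac1{32\sqrt n}\int_0^Te^{-\alpha t}dt\Bigr\},$$
and put $b=r_T^2/32$.

**Non-convex case.** Let $Q_z$ project onto the coordinate $h$ together with all coordinates $h'$ with $h'(j)=0$. For $0<\lambda\le\frac18$, set
$$\ell(w,z)=\frac12-\int_0^{\|Q_zw\|}\min\{v,(1-v)_+\}\,dv-\lambda\int_0^{w_h}\min\{1,(2-|v|)_+\}\,dv.$$
This loss lies in $[0,1]$ and is 1-Lipschitz. Each integral is 1-smooth. The second has curvature only where $|w_h|\ge1$, and there the first is constant. Hence $\ell$ is 1-smooth.

On a good sample, $w_t=r_tu$ with $\dot r=r+\lambda/\sqrt n$, as long as $r\le\frac12$. Choose $\lambda$ so that $r_T=\min\{\frac12,(e^T-1)/(8\sqrt n)\}$, and put $b=r_T^2/2$.

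**The lower bound.** In every case $b\ge c\min\{1,n\gamma_T^2\}$. Moreover, there is a number $c_0$ such that for every good $S'$ and every $z=(j,h)$ with $h$ absent from $S'$,
$$\ell(w_T,z)=\begin{cases}c_0,&\text{column $j$ of $S'$ is all zeros},\\ c_0+b,&\text{column $j$ of $S'$ is all ones}.\end{cases}$$

Fix a localization $\mathbb S$. For any $S$, an independent $S'$ has zeros in all columns $j_1,\dots,j_n$ with probability at least $0.9$. Thus some good $S'\in\mathbb S$ has this property and shares no $h$ with $S$. Consequently
$$\Lambda(S,\sigma):=\sup_{g\in\mathcal G(\mathbb S)}\sum_a\sigma_a(g(z_a)-c_0)\ge0\quad\text{for all }S,\sigma.$$

Now fix $\sigma$ with $k$ positive entries. Draw $S$, conditioned on the event that its indices $j_a$ are distinct, which has probability $1-o(1)$. Draw $S'$ independently. For each $a$, overwrite column $j_a$ of $S'$ by ones if $\sigma_a=1$ and by zeros otherwise.

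After averaging over $S$, the modified sample has density
$$\frac{(N_1)_k\,(N_0)_{n-k}}{(M)_n\,\pi^{nk}(1-\pi)^{n(n-k)}}$$
with respect to $\mu^n$. Here $N_1$ and $N_0$ count the all-one and all-zero columns, and $(\cdot)_k$ is the falling factorial. By the law of large numbers, this density tends to 1 in probability. By Scheffé's lemma, the modified sample is within $o(1)$ of $\mu^n$ in total variation.

Choose $M$ large, independently of $\mathbb S$. With probability at least $\frac12-\frac1{10}-o(1)\ge\frac13$, the modified sample is good, lies in $\mathbb S$, and shares no $h$ with $S$. In that case $\Lambda(S,\sigma)\ge bk$. Since $\Lambda\ge0$ always and $\mathbb Ek=n/2$, we obtain $\mathbb E_S\hat{\mathcal R}_S(\mathcal G(\mathbb S))\ge b/6$. ∎

## D Proofs for Sample-dependent Localization

We prove Theorem 5.2. The two upper bounds containing $\ln^5n$ follow from Theorem 4.2 with $\gamma=\gamma_T$.

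### D.1 Convex Case

**Upper bound.** We may assume $T\le n$. Let $w$ be the output on $S'$, and let $\bar w=\mathbb Ew$. Define
$$\psi_S(S')=\frac{\|w-\bar w\|}{\sqrt n}+L_S(w)-L_S(\bar w)-\langle\nabla L_S(\bar w),w-\bar w\rangle.$$
By convexity, the Taylor remainder of each individual loss is non-negative. So $\{\psi_S\le\mathbb E_{S'}\psi_S/\delta\}$ is a localization. Expanding at $\bar w$ as in Appendix A.1 bounds its complexity by $2\mathbb E_{S'}\psi_S/\delta$. Moreover,
$$\mathbb E_{S,S'}\psi_S\le\gamma_T+\mathbb EL_\mu(w)-L_\mu(\bar w).$$

The gradient norm is non-increasing along a convex flow, so $T\|\nabla L_{S'}(w)\|^2\le L_{S'}(0)-L_{S'}(w)\le1$. Stability and convexity now give
$$\mathbb EL_\mu(w)-L_\mu(\bar w)\le\gamma_T+\mathbb E[L_{S'}(w)-L_{S'}(\bar w)]\le\gamma_T+\frac{\mathbb E\|w-\bar w\|}{\sqrt T}\le C\sqrt{T/n}.$$

**Lower bound.** Let $z=(j,s)$ be uniform on $[n]\times\{\pm1\}$, and let $\ell(w,z)=\frac14(w_j-s)^2$. Assumption 3.1 holds on the invariant cube $[-1,1]^n$.

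Put $\rho=1-e^{-T/(2n)}$. If $j$ occurs exactly once in $S'$, with sign $s'$, the trained loss at $(j,s)$ is $\frac14(1+\rho^2)-\frac\rho2ss'$.

With probability $1-o(1)$, the sample $S$ contains at least $n/2$ distinct indices. For such an $S$, the number $m$ of these indices that occur exactly once in $S'$ has mean at least $n/(2e)$. By bounded differences, $m\ge n/6$ with probability $1-o(1)$.

Given any localization $\mathbb S$, we can therefore fix the indices of $S'$ so that $m\ge n/6$ and $\mathbb S$ has conditional probability at least $\frac14$. The $m$ corresponding signs then range over a set of density at least $\frac14$. Keep one point of $S$ for each of these indices. By Jensen's inequality, dropping the other terms cannot increase the expected supremum. Lemma B.1 gives
$$\hat{\mathcal R}_S\ge\frac\rho{2n}(m-2\sqrt m)\ge c\min\{1,T/n\}.\qquad∎$$

### D.2 Non-convex Case

We use the distribution of Appendix B. A bounded loss cannot drive GF far enough to produce the output used there. The flow will instead record the sample at a small scale, map the record to a unit vector, and amplify that vector.

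**Embedding.** Put $k=\lceil10\sqrt n\rceil$ and $\eta=(kn)^{-1/2}$, so $\eta\asymp n^{-3/4}$. Let $w=(x,y)$, where $x$ has one coordinate for each $h$ and $y$ lies in the $k$-th tensor power of that space. Define
$$v(x)=(x/\|x\|)^{\otimes k},\qquad v_U=v\Bigl(\sum_{h\in U}e_h\Bigr).$$
For $U\in\mathcal U_j^+$ and $U'\in\mathcal U_j^-$, inequality (10) gives
$$\langle v_U,v_{U'}\rangle=(1-|U\setminus U'|/n)^k\le e^{-1},$$
and therefore $\|v_U-v_{U'}\|\ge1$.

We also have
$$\|Dv(x)\|\le\sqrt k/\|x\|,\qquad\|D^2v(x)\|\le Ck/\|x\|^2.\tag{11}$$
Indeed, along a unit-speed line, $u=x/\|x\|$ satisfies $u'\perp u$, $\|u'\|\le1/\|x\|$, and $\|u''\|\le C/\|x\|^2$. The first derivative of $u^{\otimes k}$ has $k$ orthogonal terms. The second has $k$ terms containing $u''$ and $\binom k2$ orthogonal terms containing $u'$ twice.

**The loss.** Fix a smooth non-decreasing function $\chi$ that is 0 on $(-\infty,1]$ and 1 on $[2,\infty)$.

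Let $d_j^\pm$ be regularizations, with error at most $\frac1{10}$, of the distances to $\{v_U:U\in\mathcal U_j^\pm\}$. Put
$$G_j=\chi(10d_j^-)-\chi(10d_j^+).$$
Then $|G_j|\le1$, $G_j(v_U)=\pm1$ for $U\in\mathcal U_j^\pm$, and $G_j$ vanishes on a neighborhood of the ball of radius $\frac12$. Its gradient is bounded and Lipschitz with absolute constants.

For parameters $\rho\in[8\eta,\frac12]$ and $\lambda\in[0,\lambda_0]$, define
$$g(r)=\min\bigl\{\max\{r/2,\,r-\eta\},\ \rho/4,\ (2\rho-r)_+/4\bigr\},$$
and let $\ell(w,(j,h,s))=\frac12+\ell_1+\ell_2+\ell_3+\ell_4$, where
$$\begin{aligned}
\ell_1&=-\tfrac18\sin x_h,\\
\ell_2&=-\lambda\eta\,\chi(\sqrt n\|x\|)\bigl(1-\chi(\|y\|/\eta)\bigr)\langle y,v(x)\rangle,\\
\ell_3&=-\int_0^{\|y\|}g(r)\,dr,\\
\ell_4&=s\,b\,G_j(y/\rho),\qquad b=c_1\rho^2.
\end{aligned}$$
The term $\ell_2$ is understood to be zero near $x=0$.

**Checking Assumption 3.1.** On the support of $\ell_2$ we have $\|x\|\ge n^{-1/2}$ and $\|y\|\le2\eta$. By (11), its derivative of order $i=0,1,2$ has norm at most $C\lambda\eta^{2-i}$. Choose $\lambda_0$ with $C\lambda_0\le\frac14$. Choose $c_1$ small enough that $|\ell_4|\le\frac18$, $\|\nabla\ell_4\|\le\rho/4$, and $\ell_4$ is $\frac12$-smooth. Each of the four terms is then at most $\frac18$ in absolute value and in gradient norm.

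The Hessian of $\ell_3$ has eigenvalues $-g'(r)$ and $-g(r)/r$, where $r=\|y\|$. Its norm is at most 1 almost everywhere. It is at most $\frac12$ on the disjoint regions $r\le2\eta$ and $r\ge\rho/2$, which contain the supports of $\ell_2$ and $\ell_4$. The term $\ell_1$ acts only on $x$ and is $\frac18$-smooth. Thus $\ell$ satisfies Assumption 3.1 on the whole space.

**The flow without $\ell_4$.** Suppose the vectors $h_i'$ form an $n$-element set $U$. Since $\|v\|=1$, we have $Dv^\top v=0$. The flow without $\ell_4$ therefore has the form
$$\bar x_t=a_t\sum_{h\in U}e_h,\qquad\bar y_t=r_tv_U,$$
where the non-negative functions $a_t,r_t$ do not depend on $U$.

The force from $\ell_2$ on $a$ is non-negative, so $\dot a\ge\cos(a)/(8n)$. Hence $\sqrt n\|\bar x_t\|=na_t\ge2$ for $t\ge32$. The radius $r_t$ is non-decreasing, and after time 32,
$$\dot r\ge\begin{cases}\lambda\eta,&0\le r\le\eta,\\ \eta/4,&\eta\le r\le2\eta,\\ \min\{r-\eta,\rho/4\},&2\eta\le r\le\rho.\end{cases}$$
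With $\lambda=\lambda_0$, it reaches $\rho$ by time $C_0+\ln(\rho/\eta)$, where $C_0=40+1/\lambda_0$.

For $T\ge C_0+3$ and large $n$, take
$$\rho=\min\{\tfrac12,\ \eta e^{T-C_0}\}.$$
The value $r_T$ is continuous in $\lambda$, equals 0 at $\lambda=0$, and is at least $\rho$ at $\lambda_0$. Fix $\lambda$ with $r_T=\rho$. Since $\dot r=\rho/4$ on $[\rho/2,\rho]$, we have $r_{T-2}=\rho/2$.

**The full flow.** The full flow agrees with $\bar w_t=(\bar x_t,\bar y_t)$ until time $T-2$. Along $\bar w_t$, the omitted gradient is
$$\zeta_t=\frac1n\sum_is_i'\,\frac b\rho\,\nabla G_{j_i'}(\bar y_t/\rho).$$
The signs $s_i'$ are independent of $\bar w_t$ and of the $j_i'$, so $\mathbb E\|\zeta_t\|\le\rho/(4\sqrt n)$. By Grönwall's and Markov's inequalities, with conditional probability at least $0.95$,
$$\sup_{t\le T}\|w_t-\bar w_t\|\le e^2\int_{T-2}^T\|\zeta_t\|\,dt\le\frac{75\rho}{\sqrt n}.$$

For large $n$, this keeps $\|y_t\|>2\eta$ on $[T-2,T]$. Thus $\ell_2$ is inactive there and $x_T=\bar x_T$. The function $\ell_3+\ell_4$ is $(\rho/2)$-Lipschitz. For every $z=(j,h,s)$ with $h\notin U$, it follows that
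$$\bigl|\ell(w_T,z)-c_0-sbG_j(v_U)\bigr|\le\frac{38\rho^2}{\sqrt n}\le\frac b{10},\qquad c_0=\frac12-\int_0^\rho g(r)\,dr.$$
The vectors $h_i'$ are distinct with probability $1-o(1)$, so Lemma B.2 applies. It gives
$$\mathcal R^{\rm dep}_{1/2}\ge\frac b4\ge c\min\{1,e^{2T}n^{-3/2}\}.\qquad∎$$
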